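\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\de}{\mathrm{e}}
\newcommand{\dC}{\mathrm{C}}
\newcommand{\dD}{\mathrm{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

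\title[Boundary regularity for growth on networks]{Regularity up to the boundary for the value function of the AK growth model on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the state-constrained growth model on networks of Calvia, Gozzi, Leocata, Papayiannis, Xepapadeas and Yannacopoulos, whose main theorem concerns the $\dC^1$ regularity of the value function $V$ in the open positive orthant. When $V$ is finite there and a Kalman rank condition holds, we show that it is locally $\dC^{1,1}$. For strongly connected networks with a diagonal consumption matrix, we then treat every nonzero boundary point. The regularity depends on the relative risk aversion $\gamma$ and on the largest graph distance $d$ from the set of locations that hold capital. If $d=1$, then $V$ is $\dC^{1,1/2}$ near the point. If $d\geq2$, put $d_*=2+(d-2)/\min\{\gamma,1\}$ and $\theta=1-\gamma+\gamma/d_*$. Then $V$ is $\theta$-H\"older continuous near the point if $\theta>0$, and equals $-\infty$ at the point otherwise. A positive $\theta$ is the exact exponent on every such network when $\gamma\geq1$ or $d=2$; in the remaining case we prove that it is attained on directed cycles. The classes $\dC^{1,1}$ and $\dC^{1,1/2}$ cannot be improved in general. On these networks the optimal feedback law holds at all positive times, including those at which the constraints bind.
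\end{abstract}

\maketitle

\noindent\emph{Key words}: Optimal control with state constraints; Value function; Boundary regularity; Graph distance; Optimal feedback; Spatial AK model.

\medskip
\noindent\emph{AMS 2020}: 49N60, 49L20, 49K15, 91B62.

\tableofcontents

\section{Introduction}

\subsection{Motivation of the paper}

Calvia et al.~\cite{CGLPXY} proposed a growth model in which capital is produced and consumed at the nodes of a graph and moves along its arcs. A planner maximizes discounted utility, with constant relative risk aversion $\gamma$, and must keep every capital stock non-negative. Their main theorem \cite[Theorem~4.7]{CGLPXY} states that the value function $V$ is continuously differentiable in the open positive orthant and solves the Hamilton-Jacobi-Bellman (HJB) equation there. It yields optimal consumption in feedback form at the times when all stocks are positive.

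The model has an explicit solution when the constraints do not bind. In the other cases some optimal paths reach the boundary of the orthant, and an interior theorem stops applying. These cases are left open in \cite{CGLPXY}.

The general theory covers part of this ground. Rinc\'on-Zapatero and Santos~\cite{RZS} give sufficient conditions for differentiability in concave models whose optimal paths need not be interior. For $\dC^{1,1}$ estimates without state constraints, see de Feo, \'Swi\k{e}ch and Wessels~\cite{dFSW}. The closest boundary result is due to Cannarsa, Capuani and Cardaliaguet~\cite{CCC}. They prove semiconcavity with modulus $r^{1/2}$ up to the boundary of a $\dC^2$ domain, for uniformly convex Lagrangians and unrestricted velocities. Mitake and Ni~\cite{MN} obtain the same modulus for a Neumann problem and show that it is optimal there. Square-root behavior at a borrowing limit is also known in consumption models with one constrained variable \cite{AHLLM,HJ}.

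A network presents a further difficulty. If a node has no capital and neither do the nodes that supply it, then no velocity points into the open orthant. Thus the inward pointing condition of Soner~\cite{Soner} fails. Colombo, Khalil and Rampazzo~\cite{CKR} treat such a failure for smooth constraints and a class of symmetric control-affine systems, using a higher order condition. Here the failure occurs at corners and can have arbitrarily high order. It also forces consumption towards zero, where marginal utility is infinite. We know of no earlier result on the H\"older exponent of $V$ at such points.

\subsection{Main contributions of the paper}

We work under the hypotheses of \cite{CGLPXY} and require $V$ to be finite in the open orthant, which is automatic if $\gamma\leq1$ or if the network is strongly connected.

\begin{enumerate}
\item Under the Kalman rank condition, $V$ is locally $\dC^{1,1}$ in the open orthant (Theorem~\ref{th:int}). The condition holds whenever the consumption matrix $N$ is invertible. Without some condition of this kind even differentiability can fail (Remark~\ref{rem:kink}).
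\end{enumerate}
In the remaining results $N$ is diagonal and the network is strongly connected; this includes all the connected networks of \cite[Section~5]{CGLPXY}. For a state $k\neq0$, let $d=d(k)$ be the largest distance from the support of $k$ to a node.
\begin{enumerate}[resume]
\item If $d\leq1$, then $V$ is $\dC^{1,1/2}$ near $k$, corners included, and solves the HJB equation up to the boundary (Theorem~\ref{th:d1}).
\item\label{it:main} If $d\geq2$, set
\begin{equation}\label{eq:theta}
d_*\coloneqq\begin{dcases} d, &\text{if }\gamma\geq1,\\ 2+\frac{d-2}{\gamma}, &\text{if }\gamma<1,\end{dcases}
\qquad\qquad \theta\coloneqq1-\gamma+\frac{\gamma}{d_*}.
\end{equation}
Then $V$ is $\theta$-H\"older continuous near $k$ if $\theta>0$, and $V(k)=-\infty$ if $\theta\leq0$ (Theorem~\ref{th:main}).
\item A positive $\theta$ is the exact exponent at $k$ whenever $\gamma\geq1$ or $d=2$. For each $\gamma<1$ and $d\geq3$ it is attained on a directed cycle. Hence \eqref{eq:theta} is the best exponent that depends only on $\gamma$ and $d$ (Theorem~\ref{th:sharp}).
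\item From every nonzero state with finite value, the optimal path is the unique solution of the closed loop equation that stays in $\{d\leq1\}$ for $t>0$ (Corollary~\ref{cor:feedback}).
\item Unless the explicit formula of \cite{CGLPXY} is valid on the whole orthant, the exponent $1/2$ is exact at some boundary point. Under an additional stability condition, $V$ then also fails to be twice differentiable at some interior point (Theorem~\ref{th:explicit}).
\end{enumerate}

The central result is \ref{it:main}, together with its sharpness. In a short time $t$, a node at distance $d$ can receive an amount of capital of order $t^d$, which suggests $d_*=d$. This is correct for $\gamma\geq1$. For $\gamma<1$, the planner may let the intermediate nodes consume nearly everything that reaches them. On a cycle, the farthest node then consumes only an amount of order $t^{d_*}$.

Two limitations should be noted. For $\gamma<1$ and $d\geq3$ we do not prove that $\theta$ is exact on every network: in general we only place the best exponent in $[\theta,1-\gamma+\gamma/d]$. Also, the boundary results do not cover non-diagonal $N$.

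The proofs use shadow prices instead of the viscosity methods of \cite{CGLPXY,FGP}, and they borrow several known devices. The monotonicity in Lemma~\ref{lem:comp} is classical for convex Hamiltonian systems \cite{Rock}. Lipschitz continuity of costates under first order state constraints goes back to Hager~\cite{Hager}, and Dontchev and Hager~\cite{DH} combine Lipschitz bounds with $\mathrm L^2$ estimates. The proof that $1/2$ is exact resembles the commutator argument of \cite{CET}. The new steps are the barrier estimate of Proposition~\ref{prop:barrier} and the analysis of the cycle.

Section~\ref{sec:pb} states the problem, and Section~\ref{sec:exist} constructs optimal controls and shadow prices. Section~\ref{sec:HJB} deals with the open orthant and Section~\ref{sec:net} with its boundary. Two longer proofs are given in the appendices.

\subsection{Notation}

We write $\R^n_+$ and $\R^n_{++}$ for the closed and the open positive orthant, $e_i$ for the coordinate vectors, and $\one=(1,\dots,1)$. The $i$-th component of $x$ is $x_i$ or $[x]_i$, and inequalities between vectors are componentwise. The indicator of a set $I$ is $1_I$. Neighborhoods and derivatives are relative to $\R^n_+$.

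We write $f\lesssim h$ if $f$ is at most a constant times $h$, and $f\asymp h$ if also $h\lesssim f$. The constant may depend on the data and on a fixed reference state. It does not depend on time, on small parameters, or on the initial state in the neighborhood under consideration.

\section{The optimal control problem}\label{sec:pb}

Let $n\geq2$. Given $k\in\R^n_+$ and a consumption plan $C\in\mathrm L^1_{\mathrm{loc}}([0,\infty);\R^n_+)$, capital solves $K'=MK-NC$ with $K(0)=k$, that is,
\begin{equation}\label{eq:state}
K^{k,C}(t)=\de^{tM}k-\int_0^t\de^{(t-s)M}NC(s)\dd s.
\end{equation}
In the notation of \cite{CGLPXY}, $M=L+A$, where $L$ describes mobility and the diagonal matrix $A$ describes productivity. The set $\cA_+(k)$ of admissible controls consists of the plans with $K^{k,C}(t)\geq0$ for all $t\geq0$.

Fix positive numbers $\rho,\gamma,p_1,\dots,p_n$. Let $u(x)=x^{1-\gamma}/(1-\gamma)$ if $\gamma\neq1$ and $u(x)=\log x$ if $\gamma=1$, and define
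\[
U(c)\coloneqq\sum_{i=1}^np_iu(c_i),\qquad J(C)\coloneqq\int_0^\infty\de^{-\rho t}U(C(t))\dd t,\qquad V(k)\coloneqq\sup_{C\in\cA_+(k)}J(C).
\]
We always assume the following.

\begin{assumption}\label{ass:main}\mbox{}
\begin{enumerate}
\item $M$ is a Metzler matrix, i.e., $M_{ij}\geq0$ for $i\neq j$. The $n\times n$ matrix $N$ is non-negative and has no zero column.
\item There are $b\in\R^n_{++}$ and $\lambda>0$ with $M^Tb=\lambda b$ and $\rho>\lambda(1-\gamma)$.
\item $V>-\infty$ on $\R^n_{++}$.
\end{enumerate}
\end{assumption}

\begin{remark}
Points (i) and (ii) are Assumptions~2.1 and~3.1 of \cite{CGLPXY}. They imply (iii) if $\gamma\leq1$, because $C(t)=\eta\de^{-Rt}\one$ is admissible for $k\in\R^n_{++}$ when $R$ is large and $\eta$ is small. They also imply (iii) if $M$ is irreducible. In that case $Mr=\lambda r$ for some $r\in\R^n_{++}$, by the Perron-Frobenius theorem, so small constant controls are admissible.
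\end{remark}

The HJB equation is
\begin{equation}\label{eq:HJB}
\rho V(k)=\ip{Mk}{\dD V(k)}+H(\dD V(k)),\qquad H(q)\coloneqq\sup_{c\in\R^n_+}\{U(c)-\ip{Nc}{q}\}.
\end{equation}
The supremum is attained exactly when $N^Tq\in\R^n_{++}$. On that set $H$ is smooth, the maximizer is
\[
\widehat c_i(q)=\bigl(p_i/[N^Tq]_i\bigr)^{1/\gamma},\qquad i=1,\dots,n,
\]
and $\dD H(q)=-N\widehat c(q)$.

\section{Existence of an optimal control and of shadow prices}\label{sec:exist}

Taking the inner product of \eqref{eq:state} with $b$ gives the budget inequality
\begin{equation}\label{eq:budget}
\int_0^\infty\de^{-\lambda t}\ip{NC(t)}{b}\dd t\leq\ip kb,\qquad C\in\cA_+(k).
\end{equation}
For $\zeta>0$, put $b^\zeta(t)\coloneqq\zeta\de^{(\rho-\lambda)t}b$ and $G^\zeta(t,c)\coloneqq H(b^\zeta(t))+\ip{Nc}{b^\zeta(t)}-U(c)\geq0$. Then
\begin{equation}\label{eq:gap}
J(C)=\int_0^\infty\de^{-\rho t}H(b^\zeta)\dd t+\zeta\int_0^\infty\de^{-\lambda t}\ip{NC}{b}\dd t-\int_0^\infty\de^{-\rho t}G^\zeta(t,C)\dd t.
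\end{equation}
The first integral is finite because $\rho>\lambda(1-\gamma)$. Hence $J$ is well defined on admissible controls, with values in $[-\infty,\infty)$, and $V$ is locally bounded above. Since $V$ may equal $-\infty$ on the boundary, we need the following form of \cite[Proposition~3.3]{CGLPXY}.

\begin{proposition}\label{prop:exist}
The function $V\colon\R^n_+\to[-\infty,\infty)$ is concave, nondecreasing and upper semicontinuous. If $V(k)>-\infty$, there is a unique optimal control for $k$.
\end{proposition}

\begin{proof}
Concavity and monotonicity follow from \eqref{eq:state} and $\de^{tM}\geq0$. Let $k_j\to k$ and $C_j\in\cA_+(k_j)$, with $J(C_j)$ finite and converging to $\ell\in\R$. By \eqref{eq:budget}, $(C_j)$ is bounded in $\mathrm L^1(\de^{-\lambda t}\dd t)$. By Koml\'os' theorem \cite{Komlos}, such a sequence has a subsequence whose Ces\`aro means converge almost everywhere; call the limit $C$.

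These means are admissible for the corresponding means of the $k_j$, and the lower limit of their payoffs is at least $\ell$. Fatou's lemma in \eqref{eq:state} gives $C\in\cA_+(k)$. Fatou's lemma in the last term of \eqref{eq:gap} gives $J(C)\geq\ell-\zeta\ip kb$ for every $\zeta>0$. Thus $J(C)\geq\ell$, which proves semicontinuity and existence. Uniqueness follows from the strict concavity of $U$.
\end{proof}

Unless stated otherwise, $(K,C)$ now denotes the optimal pair for $k$. Its tails are optimal, so
\begin{equation}\label{eq:DPP}
V(k)=\int_0^t\de^{-\rho s}U(C(s))\dd s+\de^{-\rho t}V(K(t)),\qquad t\geq0.
\end{equation}
Since $\cA_+(\alpha k)=\alpha\cA_+(k)$, we may define
\begin{equation}\label{eq:Xi}
\Xi(k)\coloneqq\frac{\mathrm d}{\mathrm d\alpha}V(\alpha k)\Big|_{\alpha=1}=\int_0^\infty\de^{-\rho t}\sum_ip_iC_i(t)^{1-\gamma}\dd t.
\end{equation}
This equals $(1-\gamma)V(k)$ if $\gamma\neq1$ and $\sum_ip_i/\rho$ if $\gamma=1$.

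\begin{proposition}\label{prop:price}
Suppose that $V(k)>-\infty$ and $\de^{tM}k\in\R^n_{++}$ for all $t>0$. There is a \emph{shadow price} $q=q^k\colon(0,\infty)\to\R^n_+$, locally of bounded variation, with the following properties.
\begin{enumerate}
\item\label{p:super} $V(x)\leq V(K(t))+\ip{q(t)}{x-K(t)}$ for all $x\in\R^n_+$ and $t>0$.
\item\label{p:adj} $q(s)\geq\de^{(t-s)(M^T-\rho)}q(t)$ for $0<s\leq t$. Moreover $q'=(\rho-M^T)q-\mu$ in the sense of distributions, where each $\mu_i$ is a non-negative measure that vanishes on $\{K_i>0\}$.
\item\label{p:max} $N^Tq(t)\in\R^n_{++}$ for all $t>0$, and $C=\widehat c(q)$ almost everywhere.
\item\label{p:bound} $\ip{q(t)}{\de^{tM}k}\leq\de^{\rho t}\,\Xi(k)$ for all $t>0$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:price}.
\end{proof}

We use the version $C=\widehat c(q)$ at all positive times. Since $\de^{tM}\geq\operatorname{diag}(\de^{tM_{ii}})$, point \ref{p:adj} gives
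\begin{equation}\label{eq:mono}
q(t)\lesssim q(s),\qquad C(s)\lesssim C(t),\qquad 0<s\leq t\leq s+2.
\end{equation}
Together with \eqref{eq:budget}, this shows that
\begin{equation}\label{eq:lip}
\norm{C(t)}+\norm{K'(t)}\lesssim\norm k\qquad\text{on each bounded time interval}.
\end{equation}

\section{The HJB equation in the open orthant}\label{sec:HJB}

We first compare the shadow prices of two initial states. The same lemma will be used at the boundary.

\begin{lemma}\label{lem:comp}
Let $O\subset\R^n_+$ be a bounded, relatively open set on which Proposition~\ref{prop:price} applies. Suppose that, for some $\delta\in(0,1]$, the prices $q^k$ are bounded on $(0,\delta]$ uniformly in $k\in O$. Then $q^k(0)\coloneqq\lim_{t\downarrow0}q^k(t)$ exists and
\begin{equation}\label{eq:comp}
\int_0^\delta\norm{N^T(q^k-q^{k'})}^2\dd t\lesssim\norm{q^k(0)-q^{k'}(0)}\,\norm{k-k'},\qquad k,k'\in O.
\end{equation}
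If $k\mapsto q^k(0)$ is continuous, then $V\in\dC^1(O)$, $\dD V(k)=q^k(0)$, and \eqref{eq:HJB} holds in $O$.
\end{lemma}

\begin{proof}
The limit exists because $\de^{t(M^T-\rho)}q^k(t)$ is nonincreasing and bounded. Let $\Delta$ denote the difference between the quantities attached to $k$ and to $k'$. Then
\[
\bigl(\de^{-\rho t}\ip{\Delta q}{\Delta K}\bigr)'=-\de^{-\rho t}\bigl(\ip{N^T\Delta q}{\Delta C}+\ip{\Delta\mu}{\Delta K}\bigr).
\]
By Proposition~\ref{prop:price}-\ref{p:adj} we have $\ip{\Delta\mu}{\Delta K}\leq0$. Since the prices are bounded, $-\ip{N^T\Delta q}{\Delta C}\gtrsim\norm{N^T\Delta q}^2$. By Proposition~\ref{prop:price}-\ref{p:super}, $\ip{\Delta q(\delta)}{\Delta K(\delta)}\leq0$. Integration over $(0,\delta)$ gives \eqref{eq:comp}.

By \eqref{eq:DPP}, $V(K(t))\to V(k)$ as $t\downarrow0$. Proposition~\ref{prop:price}-\ref{p:super} therefore yields
\[
\ip{q^{k'}(0)}{k'-k}\leq V(k')-V(k)\leq\ip{q^k(0)}{k'-k},
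\]
which proves the claim on $\dD V$. Differentiating \eqref{eq:DPP} at $t=0$ and using $C(0+)=\widehat c(\dD V(k))$, we obtain \eqref{eq:HJB}.
\end{proof}

\begin{theorem}\label{th:int}
Suppose that $\operatorname{rank}[N,MN,\dots,M^{n-1}N]=n$. Then $V$ is differentiable in $\R^n_{++}$, its gradient is locally Lipschitz continuous there, and \eqref{eq:HJB} holds in $\R^n_{++}$.
\end{theorem}

\begin{proof}
Let $O$ be an open ball with closure in $\R^n_{++}$. The finite concave function $V$ is bounded on $O$. By Proposition~\ref{prop:price}-\ref{p:bound}, the prices are uniformly bounded on $(0,1]$. By \eqref{eq:lip}, there is $\delta\in(0,1]$ such that all optimal paths from $O$ stay in $\R^n_{++}$ up to time $\delta$. On this interval $q^k(t)=\de^{t(\rho-M^T)}q^k(0)$.

The rank condition says that the quadratic form $z\mapsto\int_0^\delta\norm{N^T\de^{t(\rho-M^T)}z}^2\dd t$ is positive definite. Hence \eqref{eq:comp} gives $\norm{q^k(0)-q^{k'}(0)}\lesssim\norm{k-k'}$, and Lemma~\ref{lem:comp} concludes the proof.
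\end{proof}

\begin{remark}\label{rem:kink}
Theorem~4.7 of \cite{CGLPXY} is stated without a rank condition, but its proof needs $H$ to be strictly convex, that is, $N$ to be invertible. Some condition is necessary. Let $n=2$, $\gamma\leq1$ and $M=\lambda I$, and let all entries of $N$ equal $1$. Then $\cA_+(k)$ depends only on $\min\{k_1,k_2\}$. Thus $V$ is a strictly increasing affine function of $u(\min\{k_1,k_2\})$, and it is not differentiable on the diagonal.
\end{remark}

\section{The AK model on networks}\label{sec:net}

We draw an arc from $j$ to $i\neq j$ when $M_{ij}>0$. The graph may be directed. Throughout this section we add the following hypothesis.

\begin{assumption}\label{ass:net}
The matrix $N$ is diagonal, and $M$ is irreducible, i.e., the graph is strongly connected.
\end{assumption}

Replacing $C$ by $NC$ only changes the weights $p_i$ or adds a constant to $J$. We therefore take $N=I$.

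\subsection{The general case}

For $\bar k\in\R^n_+\setminus\{0\}$, the \emph{level} $m_i$ of node $i$ is the length of a shortest path from $\{j\colon\bar k_j>0\}$ to $i$. We set $d(\bar k)\coloneqq\max_im_i$. Thus $d(\bar k)=0$ in the open orthant, and $d(\bar k)\leq1$ exactly when $[M\bar k]_i>0$ at every node with $\bar k_i=0$.

Adding a multiple of the identity to $M$ and expanding the exponential, we see that $[\de^{tM}]_{ij}\asymp t^{\operatorname{dist}(j,i)}$ for $0<t\leq2$. Hence, for $k$ near $\bar k$ and any admissible control,
\begin{equation}\label{eq:heat}
t^{m_i}\lesssim[\de^{tM}k]_i\lesssim\norm{k-\bar k}+t^{m_i},\qquad\int_0^tC_i\dd s\lesssim[\de^{tM}k]_i,\qquad 0<t\leq2,
\end{equation}
where the last bound comes from \eqref{eq:state}. For the optimal control, \eqref{eq:mono} then gives
\begin{equation}\label{eq:Cup}
C_i(s)\lesssim t^{-1}\bigl(\norm{k-\bar k}+t^{m_i}\bigr),\qquad 0<s\leq t\leq1.
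\end{equation}

\begin{lemma}\label{lem:finite}
Let $\bar k\neq0$ and $d=d(\bar k)$. If $\gamma(d-1)<d$, then $V$ is bounded near $\bar k$, and $q^k_i(t)\lesssim t^{-m_i}$ for $k$ near $\bar k$ and $0<t\leq1$. Otherwise $V(\bar k)=-\infty$.
\end{lemma}

\begin{proof}
Suppose that $\gamma(d-1)<d$, and let $d'=\max\{d,1\}$. On $[0,1]$ use the control $\eta t^{d'-1}\one$, whose utility is integrable. If $\eta$ is small, \eqref{eq:state} and \eqref{eq:heat} show that the $i$-th stock is $\gtrsim t^{m_i}$, uniformly for $k$ near $\bar k$. At time $1$ the state dominates a fixed point of $\R^n_{++}$, so $V$ is bounded below. The bound on $q^k$ follows from Proposition~\ref{prop:price}-\ref{p:bound}.

If $\gamma(d-1)\geq d$, then $\gamma>1$. Take $i$ with $m_i=d$. For every control in $\cA_+(\bar k)$ and $t\leq1$, Jensen's inequality and \eqref{eq:heat} give $\int_{t/2}^tC_i^{1-\gamma}\dd s\gtrsim t^{d-\gamma(d-1)}\geq1$. Summing over $t=2^{-j}$ gives $J(C)=-\infty$.
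\end{proof}

For $d\geq2$, the condition $\gamma(d-1)<d$ is equivalent to $\theta>0$.

\begin{lemma}\label{lem:time}
Let $k\neq0$ and $V(k)>-\infty$. Then $q$ is locally Lipschitz continuous on $(0,\infty)$, and
\begin{equation}\label{eq:contact}
t>0,\ K_i(t)=0\quad\Longrightarrow\quad[MK(t)]_i=C_i(t)>0.
\end{equation}
On an interval $(0,\delta]\subset(0,1]$, the Lipschitz constant depends only on upper bounds for $\norm k$ and $\sup_{(0,\delta]}\norm q$.
\end{lemma}

\begin{proof}
The component $q_i$ can jump only downwards, and only at a zero $t$ of $K_i$. Such a jump would give $K_i'(t-)>K_i'(t+)$, which is impossible at a minimum point. So $q$ is continuous, $K$ is $\dC^1$, and \eqref{eq:contact} follows from $K_i'(t)=0$.

On the zero set of $K_i$ we have $q_i=p_i[MK]_i^{-\gamma}$, and there $[MK]_i$ is bounded below in terms of $\sup\norm q$. By \eqref{eq:lip}, $q_i$ is Lipschitz on this set. On the complementary intervals, $|q_i'|\lesssim\sup\norm q$. To conclude, split any interval at the first and the last zero of $K_i$ that it contains.
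\end{proof}

\begin{theorem}\label{th:d1}
Let Assumption~\ref{ass:net} hold, and let $\bar k\neq0$ satisfy $d(\bar k)\leq1$. In a neighborhood of $\bar k$ in $\R^n_+$, the function $V$ is differentiable, solves \eqref{eq:HJB}, and satisfies
\[
\norm{\dD V(k)-\dD V(k')}\lesssim\norm{k-k'}^{1/2}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:lip} there is $\delta>0$ such that, for $k$ near $\bar k$ and $t\leq\delta$, we have $K_i(t)\gtrsim1$ if $m_i=0$ and $[MK(t)]_i\gtrsim1$ if $m_i=1$. By \eqref{eq:contact}, $q_i\lesssim1$ at each zero of $K_i$ in $(0,\delta]$. By Lemma~\ref{lem:finite}, $\norm{q(\delta)}\lesssim1$.

Integrate the equation for $q_i$ from $t$ to the first zero of $K_i$ in $[t,\delta]$, or to $\delta$ if there is none. This gives $q_i(t)\lesssim1+\int_t^\delta\norm q\dd s$. By Gronwall's lemma the prices are uniformly bounded on $(0,\delta]$, and by Lemma~\ref{lem:time} they are uniformly Lipschitz there.

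Let $z=\norm{q^k(0)-q^{k'}(0)}$. Then $\norm{q^k-q^{k'}}\geq z/2$ on a subinterval of $(0,\delta]$ of length $\gtrsim z$. Hence \eqref{eq:comp} gives $z^3\lesssim z\norm{k-k'}$, and Lemma~\ref{lem:comp} concludes the proof.
\end{proof}

We now fix $\bar k$ with $d=d(\bar k)\geq2$ and $\theta>0$. Near such a point the prices are unbounded, and we need their rate of growth. The first step shows that a node of level one accumulates capital if it supplies a node of level two.

\begin{lemma}\label{lem:level1}
Suppose that $m_j=1$, $m_i=2$ and $M_{ij}>0$. Then $K_j(t)\gtrsim t$ for all small $t$, uniformly for $k$ near $\bar k$.
\end{lemma}

\begin{proof}
Let $\delta$ be small and $\norm{k-\bar k}\leq\delta^2$. The implicit constants in this proof do not depend on $\delta$. On $(0,\delta]$ we have $[MK]_j\geq2c_0$ for a fixed $c_0>0$. By \eqref{eq:Cup} we also have $C_i\lesssim\delta$ there, so $q_i\gtrsim\delta^{-\gamma}$.

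At times when $K_j'\leq c_0$ we have $C_j\geq c_0$, and hence $q_j\lesssim1$. Moreover, almost everywhere,
\[
-q_j'\geq M_{ij}q_i+(M_{jj}-\rho)q_j,\qquad K_j''=[MK']_j+\frac{C_j}{\gamma q_j}\,q_j'.
\]
Since $K'$ is bounded, we can fix $\delta<c_0$ so small that $K_j''\leq-1$ almost everywhere on the set $\{t\leq\delta\colon K_j'(t)\leq c_0\}$.

Let $t\leq\delta/2$. If $K_j'(t)>\delta/8$, then $K_j'>\delta/8$ on $(0,t]$, so $K_j(t)\geq\delta t/8$. Otherwise $K_j'(s)\leq\delta/8-(s-t)$ for $s\in[t,\delta]$. In that case $0\leq K_j(t+\delta/2)\leq K_j(t)-\delta^2/16$, and again $K_j(t)\geq\delta t/8$.
\end{proof}

\begin{proposition}\label{prop:barrier}
Set $a_i\coloneqq\gamma(d-1)$ if $\gamma\geq1$, and $a_i\coloneqq\gamma+(m_i-2)^+$ if $\gamma<1$. There is $\delta\in(0,1]$ such that, uniformly for $k$ near $\bar k$,
\[
q_i(t)\lesssim t^{-a_i},\qquad0<t\leq\delta,\quad i=1,\dots,n.
\]
\end{proposition}

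\begin{proof}
Put $\varphi_i(t)=\eta^{m_i}t^{-a_i}$, with $0<\eta<1$. If there is an arc from $i$ to $j$, then $m_j\leq m_i+1$. So either $a_j\leq a_i$, or $\varphi_j=\eta\varphi_i/t$. Since $-\varphi_i'=a_i\varphi_i/t$, we can fix first $\eta$ and then $\delta$ so small that
\begin{equation}\label{eq:strict}
-\varphi_i'>[M^T\varphi]_i\qquad\text{on }(0,\delta],\quad i=1,\dots,n.
\end{equation}
We also require that on $(0,\delta]$ the estimate of Lemma~\ref{lem:level1} holds and that $K_j\gtrsim1$ whenever $m_j=0$.

By Lemma~\ref{lem:finite}, $q_i(\delta)<R\varphi_i(\delta)$ for all $i$ if $R$ is large. Suppose that one of these inequalities fails at an earlier time, and let $T$ be the last such time. Then $q\leq R\varphi$ on $[T,\delta]$ and $q_i(T)=R\varphi_i(T)$ for some $i$. If $K_i(T)>0$, then
\[
-q_i'(T)=[(M^T-\rho)q(T)]_i\leq R[M^T\varphi(T)]_i<-R\varphi_i'(T)
\]
by \eqref{eq:strict}. This would give $q_i>R\varphi_i$ just after $T$. Therefore $K_i(T)=0$, and in particular $m\coloneqq m_i\geq1$. We show that this is impossible for large $R$. The constants below do not depend on $R$.

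Take a shortest path $i_0,\dots,i_m=i$ from the support of $\bar k$, so that $i_l$ has level $l$. By Proposition~\ref{prop:price}-\ref{p:adj}, $q_{i_l}(t)\gtrsim(T-t)^{m-l}RT^{-a_i}$ for $t<T$. Let $l_0=1$ if $\gamma<1$ and $m\geq2$, and let $l_0=0$ otherwise. We claim that
\[
(a_i-m+l)/\gamma\geq l-1,\qquad l_0<l\leq m.
\]
If $\gamma\geq1$, the left side is at least $(d-1)-(m-l)$. If $\gamma<1$, it equals $1+(l-2)/\gamma$ when $m\geq2$, and it equals $1$ when $m=1$. This proves the claim, and so
\begin{equation}\label{eq:thrift}
C_{i_l}(t)\lesssim R^{-1/\gamma}T^{l-1},\qquad0<t\leq T/2,\quad l_0<l\leq m.
\end{equation}
For $l=m$ this bound holds on all of $(0,T]$.

By the choice of $\delta$, we have $K_{i_{l_0}}(t)\gtrsim t^{l_0}$. Also,
\[
K_{i_l}'\geq M_{i_li_l}K_{i_l}+M_{i_li_{l-1}}K_{i_{l-1}}-C_{i_l}.
\]
Using \eqref{eq:thrift} and induction on $l$, we find positive constants $c_1,c_2$ with $K_{i_l}(t)\geq c_1t^l-c_2R^{-1/\gamma}T^l$ for $t\leq T/2$ and $l_0\leq l\leq m$. Integrating $K_i'\geq M_{ii}K_i-C_i$ over $[T/2,T]$ then gives $K_i(T)\geq(c_3-c_4R^{-1/\gamma})T^m$, with $c_3>0$. For large $R$ this contradicts $K_i(T)=0$.
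\end{proof}

\begin{theorem}\label{th:main}
Let Assumption~\ref{ass:net} hold, let $\bar k\neq0$ satisfy $d=d(\bar k)\geq2$, and define $\theta$ by \eqref{eq:theta}. If $\theta\leq0$, then $V(\bar k)=-\infty$. If $\theta>0$, there is a neighborhood $O$ of $\bar k$ in $\R^n_+$ on which $V$ is finite and
\begin{align}
\norm{\dD V(k)}&\lesssim\bigl(\min\nolimits_ik_i\bigr)^{\theta-1},&&k\in O\cap\R^n_{++},\label{eq:grad}\\
|V(k)-V(k')|&\lesssim\norm{k-k'}^\theta,&&k,k'\in O.\label{eq:holder}
\end{align}
\end{theorem}

\begin{proof}
The statements on finiteness are Lemma~\ref{lem:finite}. Let $\theta>0$, and note that $\theta<1$ and $\max_ia_i=\gamma(d_*-1)$. Take $k\in\R^n_{++}$ near $\bar k$. By Theorem~\ref{th:int} and Lemma~\ref{lem:comp}, $q(0)=\dD V(k)$. Let $Q=q_i(0)$ be its largest component.

Let $\tau$ be the smaller of $\delta$ and the first zero of $K_i$, with $\delta$ as in Proposition~\ref{prop:barrier}. On $(0,\tau)$ we have $|q_i'|\lesssim Q$, by \eqref{eq:mono}. Decreasing $\delta$ independently of $k$, we obtain $q_i\geq Q/2$ on $[0,\tau]$. Proposition~\ref{prop:barrier} then gives
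\[
Q\lesssim\tau^{-\gamma(d_*-1)}.
\]
If $\tau=\delta$, then $Q\lesssim1$. Otherwise $K_i(\tau)=0$, so $k_i\lesssim\int_0^\tau C_i\dd t\lesssim\tau Q^{-1/\gamma}$. Eliminating $\tau$ gives $Q^{d_*}\lesssim k_i^{-\gamma(d_*-1)}$. In both cases \eqref{eq:grad} follows.

Now take $k,k'$ in a smaller neighborhood and put $\eps=\norm{k-k'}$. By monotonicity and upper semicontinuity, $V(k+s\one)\to V(k)$ as $s\downarrow0$. Hence
\[
V(k')-V(k)\leq V(k+\eps\one)-V(k)\lesssim\int_0^\eps s^{\theta-1}\dd s\lesssim\eps^\theta.
\]
Exchanging $k$ and $k'$ gives \eqref{eq:holder}.
\end{proof}

The next result extends the feedback formula of \cite[Corollary~4.8]{CGLPXY} to the boundary. Let $\Omega\coloneqq\{k\in\R^n_+\setminus\{0\}\colon d(k)\leq1\}$.

\begin{corollary}\label{cor:feedback}
Let Assumption~\ref{ass:net} hold, let $k\neq0$, and suppose that $V(k)>-\infty$. For all $t>0$ we have $K(t)\in\Omega$, $q(t)=\dD V(K(t))$ and $C(t)=\widehat c(\dD V(K(t)))$. The optimal path is the only continuous path that starts at $k$, lies in $\Omega$ for $t>0$, and solves
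\[
K'=MK-\widehat c(\dD V(K))\qquad\text{on }(0,\infty).
\]
\end{corollary}

\begin{proof}
By \eqref{eq:contact}, $K(t)\in\Omega$. The control $C(t+\cdot)$ is continuous and optimal for $K(t)$, so it equals $\widehat c(q^{K(t)})$. The proof of Theorem~\ref{th:d1} gives $q^{K(t)}(0)=\dD V(K(t))$. Since $\widehat c$ is injective, both formulas follow.

Conversely, let $X$ be a path as in the statement, and put $B=\widehat c(\dD V(X))$. The function $B=MX-X'$ is non-negative, hence integrable near $0$. By \eqref{eq:HJB}, $(\de^{-\rho t}V(X))'=-\de^{-\rho t}U(B)$. By Theorems~\ref{th:d1} and~\ref{th:main}, $V$ is continuous at $k$, so $(X,B)$ satisfies \eqref{eq:DPP}. Using $B$ up to time $t$ and continuing optimally is therefore optimal for $k$. By uniqueness, $B=C$ on $(0,t)$ for every $t$.
\end{proof}

\subsection{Sharpness of the H\"older exponent}

By the \emph{directed cycle of depth} $d$ we mean the model with nodes $0,\dots,d$, weights $p_l=1$, $N=I$, and $[Mk]_l=k_{l-1}$, where indices are taken modulo $d+1$. It satisfies our assumptions with $\lambda=1$, $b=\one$ and any $\rho>\max\{0,1-\gamma\}$. For $\bar k=e_0$, node $l$ has level $l$.

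\begin{proposition}\label{prop:cycle}
Let $\gamma<1$ and $d\geq3$. On the directed cycle of depth $d$, the optimal control for $e_0$ satisfies $C_d(t)\lesssim t^{d_*-1}$ as $t\downarrow0$.
\end{proposition}

\begin{proof}
The proof is in Appendix~\ref{app:cycle}.
\end{proof}

\begin{theorem}\label{th:sharp}
Let Assumption~\ref{ass:net} hold. Let $\bar k\neq0$ satisfy $d=d(\bar k)\geq2$ and $\theta>0$, and let $m_i=d$. Then, as $\eps\downarrow0$,
\begin{equation}\label{eq:lower}
V(\bar k+\eps e_i)-V(\bar k)\gtrsim\eps^{1-\gamma+\gamma/d}.
\end{equation}
Moreover, $V(\bar k+\eps e_i)-V(\bar k)\asymp\eps^\theta$ in each of the following cases:
\begin{enumerate}
\item $\gamma\geq1$ or $d=2$;
\item $\gamma<1$, $d\geq3$, the network is the directed cycle of depth $d$, and $\bar k=e_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the optimal control for $\bar k$ satisfies $C_i(t)\lesssim t^{\beta-1}$ for small $t$, where $\beta>1$. Put $\tau=\eps^{1/\beta}$, and raise $C_i$ by $h=\de^{-|M_{ii}|}\eps/\tau$ on $[0,\tau]$. Since $\de^{tM}e_i\geq\de^{sM_{ii}}\de^{(t-s)M}e_i$ for $s\leq t$, the new control is admissible for $\bar k+\eps e_i$. On $[0,\tau]$ we have $C_i+h\lesssim\tau^{\beta-1}$, so
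\[
V(\bar k+\eps e_i)-V(\bar k)\gtrsim\int_0^\tau h\,(C_i+h)^{-\gamma}\dd t\gtrsim\eps\,\tau^{-\gamma(\beta-1)}=\eps^{1-\gamma+\gamma/\beta}.
\]
By \eqref{eq:Cup} we may always take $\beta=d$, which proves \eqref{eq:lower}. In case (i) we have $d=d_*$. In case (ii), Proposition~\ref{prop:cycle} allows $\beta=d_*$. The upper bound is \eqref{eq:holder}.
\end{proof}

\begin{remark}
The largest value of $d(\cdot)$ is the diameter $\bar d$ of the graph. Hence $V$ is finite on $\R^n_+\setminus\{0\}$ if and only if $\gamma(\bar d-1)<\bar d$, and the finiteness assertion of \cite[Proposition~3.3]{CGLPXY} must be restricted accordingly. By Theorem~\ref{th:d1} and \eqref{eq:lower}, $V$ is finite and $\dC^1$ on $\R^n_+\setminus\{0\}$ if and only if the graph is complete.
\end{remark}

\subsection{Comparison with the explicit solution}

We recall the solution found in \cite[Theorem~5.7]{CGLPXY}, in a form that also covers directed graphs and $\gamma=1$. Set
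\[
g\coloneqq\frac{\lambda-\rho}{\gamma}<\lambda,\qquad F\coloneqq\frac{\lambda-g}{\ip{\widehat c(b)}{b}}\;\widehat c(b)\,b^T.
\]
For $\ip kb>0$, let $C^b(t)\coloneqq\de^{gt}Fk$ and $V_b(k)\coloneqq J(C^b)$. The function $V_b$ is an affine function of $u(\ip kb)$, so it is real analytic. Since $(M-F)^Tb=gb$, the control $C^b$ generates the path $\de^{t(M-F)}k$. It equals $\widehat c(b^\zeta)$ for the unique $\zeta$ that gives equality in \eqref{eq:budget}. For this $\zeta$, identity \eqref{eq:gap} yields
\begin{equation}\label{eq:loss}
V_b(k)-J(C)\geq\int_0^\infty\de^{-\rho t}G^\zeta(t,C(t))\dd t\geq0,\qquad C\in\cA_+(k).
\end{equation}
Thus $V=V_b$ at the nonzero points of the closed convex cone
\[
\mathcal K\coloneqq\{k\colon\de^{t(M-F)}k\geq0\text{ for all }t\geq0\}.
\]
This cone is all of $\R^n_+$ exactly when $M-F$ is a Metzler matrix, which is condition (5.17) of \cite{CGLPXY}.

\begin{theorem}\label{th:explicit}
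Let Assumption~\ref{ass:net} hold with $N=I$, and suppose that $M-F$ is not a Metzler matrix.
\begin{enumerate}
\item There is a point $\bar k$ with $d(\bar k)=1$ such that, for every $\beta>1/2$, the gradient $\dD V$ is not $\beta$-H\"older continuous in any neighborhood of $\bar k$.
\item Suppose also that $g$ is a simple eigenvalue of $M-F$, with an eigenvector $y\in\R^n_{++}$, and that all other eigenvalues have real part less than $g$. Then $V$ is not twice differentiable at some point of $\R^n_{++}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k\in\R^n_{++}\setminus\mathcal K$.

(i) We first show that $\mu\neq0$ along the optimal path from $k$. Otherwise $q(0)=\de^{t(M^T-\lambda)}x(t)$ for all $t$, where $x(t)=\de^{(\lambda-\rho)t}q(t)\geq0$. Take $r\in\R^n_{++}$ with $Mr=\lambda r$ and $\ip rb=1$. Then $\ip{x(t)}r$ is constant, so $x$ is bounded. By the Perron-Frobenius theorem, $\de^{t(M^T-\lambda)}\to br^T$ as $t\to\infty$. Hence $q(0)=\zeta b$ for some $\zeta>0$, and $q=b^\zeta$. By \eqref{eq:Xi},
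\[
\zeta\ip kb=\ip{\dD V(k)}k=\Xi(k)=\zeta\int_0^\infty\de^{-\lambda t}\ip Cb\dd t.
\]
So $C=C^b$, which contradicts $k\notin\mathcal K$.

Take $t_0>0$ in the support of some $\mu_i$, and let $\bar k=K(t_0)$. Then $\bar k_i=0$ and $d(\bar k)=1$. Suppose that $\dD V$ is $\beta$-H\"older near $\bar k$, with $\beta>1/2$. For $t$ near $t_0$, put
\[
w_\eps=V(K+\eps e_i)-V(K),\qquad z_\eps=\dD V(K+\eps e_i)-q.
\]
By Corollary~\ref{cor:feedback}, $z_\eps=O(\eps^\beta)$. Subtracting \eqref{eq:HJB} at $K$ from \eqref{eq:HJB} at $K+\eps e_i$, and using $\dD H(q)=-C$, we get
\[
\rho w_\eps=\eps[M^Tq]_i+\ip{MK-C}{z_\eps}+O\bigl(\eps\norm{z_\eps}+\norm{z_\eps}^2\bigr)=\eps[M^Tq]_i+w_\eps'+o(\eps),
\]
uniformly in $t$. Since $w_\eps/\eps\to q_i$ uniformly, it follows that $q_i'=[(\rho-M^T)q]_i$ near $t_0$. This contradicts the choice of $t_0$.

(ii) Let $x(\sigma)=y+\sigma(k-y)$ for $\sigma\in[0,1]$, and let $\sigma_0<1$ be the largest $\sigma$ with $x(\sigma)\in\mathcal K$. We have $\de^{t(M-F-g)}\to yb^T/\ip yb$. So for large $t$ the vectors $\de^{t(M-F)}x(\sigma)$ lie in $\R^n_{++}$ for all $\sigma$. By the maximality of $\sigma_0$, there are $t_0>0$ and $i$ with $[\de^{t_0(M-F)}x(\sigma_0)]_i=0$. This expression is affine in $\sigma$ and positive at $\sigma=0$. Hence $\sigma_0>0$ and $-[\de^{t_0(M-F)}x(\sigma_0+\eps)]_i\asymp\eps$.

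The optimal path from $x(\sigma_0+\eps)$ has $K_i(t_0)\geq0$, so $\int_0^{t_0}\norm{C-C^b}\dd t\gtrsim\eps$. Both controls are uniformly bounded on $[0,t_0]$, and $U$ is strongly concave on bounded sets. Therefore $G^\zeta(t,C)\gtrsim\norm{C-C^b}^2$ there, and \eqref{eq:loss} gives $(V_b-V)(x(\sigma_0+\eps))\gtrsim\eps^2$. On the other hand, $(V_b-V)(x(\sigma))=0$ for $\sigma\leq\sigma_0$. So $V$ has no second order expansion at $x(\sigma_0)$.
\end{proof}

\begin{remark}
The hypotheses of (ii) occur in the setting of \cite[Section~5]{CGLPXY}. Let $-L$ be the Laplacian of a connected, weighted, undirected graph that is not complete. Let $M=L+\lambda I$ and $p_i=1$. Then $F=(\lambda-g)\one\one^T/n$, so $M-F$ is not Metzler. The remaining hypotheses hold, with $y=\one$, as soon as the spectral gap of $-L$ exceeds $\lambda-g$.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:price}}\label{app:price}

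Put $w(t)=\de^{tM}k$. Let $X$ be the Banach space of all functions $f\colon(0,\infty)\to\R^n$ with $\norm f_X\coloneqq\sup_{t,i}|f_i(t)|/w_i(t)<\infty$. For $f\in X$, let $\Phi(f)$ be the supremum of $J(B)$ over the consumption plans $B$ with $K^{k,B}+f\geq0$ on $(0,\infty)$.

The function $\Phi$ is concave and nondecreasing, and $\Phi(\alpha w)=V((1+\alpha)k)$ for $\alpha>-1$. It is therefore bounded near $0$. By the Hahn-Banach theorem, there is $\Lambda\in X^*$ with
\begin{equation}\label{eq:Lambda}
\Phi(f)\leq V(k)+\Lambda(f),\qquad f\in X.
\end{equation}
The functional $\Lambda$ is positive, and $\Lambda(w)=\Xi(k)$. Since $0\leq K\leq w$ and $\Phi(-K)\geq V(k)$, we also have $\Lambda(K)=0$. For $0<s\leq t$ and $v\in\R^n$, define
\[
\ip{\pi(s)}v\coloneqq\Lambda\bigl(1_{[s,\infty)}\de^{(\cdot-s)M}v\bigr),\qquad q(s)\coloneqq\de^{\rho s}\pi(s),\qquad\nu_i[s,t)\coloneqq\Lambda(1_{[s,t)}e_i).
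\]
The arguments of $\Lambda$ lie in $X$ because $w$ is continuous with values in $\R^n_{++}$. Positivity of $\Lambda$ gives $q\geq0$, and the choice $v=w(s)$ gives \ref{p:bound}.

Next,
\[
[\pi(s)-\de^{(t-s)M^T}\pi(t)]_i=\Lambda\bigl(1_{[s,t)}\de^{(\cdot-s)M}e_i\bigr)=\nu_i[s,t)+O\bigl((t-s)\norm{\nu[s,t)}\bigr).
\]
The middle term is non-negative, which proves the inequality in \ref{p:adj}. In particular, $\pi$ is locally of bounded variation. Summing over partitions whose mesh tends to zero, we obtain
\begin{equation}\label{eq:adjint}
\pi(s)-\pi(t)=\int_s^tM^T\pi\dd\sigma+\nu[s,t).
\end{equation}
If $K_i>0$ on $[s,t]$, then $1_{[s,t)}e_i$ is at most a multiple of $K$, so $\nu_i[s,t)=0$. This proves \ref{p:adj}.

Let $B$ be a consumption plan on $[0,s]$ that agrees with $C$ near $0$. Put $f=1_{(0,s)}(K-K^{k,B})$, and let $x\in\R^n_+$. Continue $B$ after time $s$ with any control that is admissible for $x$. The resulting plan is feasible for the perturbation $f+1_{[s,\infty)}\de^{(\cdot-s)M}(x-K^{k,B}(s))$. By \eqref{eq:Lambda} and \eqref{eq:DPP},
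\[
\int_0^s\de^{-\rho t}\bigl(U(B)-U(C)\bigr)\dd t+\de^{-\rho s}\bigl(V(x)-V(K(s))\bigr)\leq\Lambda(f)+\ip{\pi(s)}{x-K^{k,B}(s)}.
\]
The choice $B=C$ gives \ref{p:super}.

Finally, let $s$ be a continuity point of $\pi$ and a Lebesgue point of $C$ and $U(C)$. Take $x=K(s)$, and let $B$ equal a constant $c\in\R^n_{++}$ on $[s-h,s]$ and equal $C$ before. By \eqref{eq:adjint}, $\Lambda(f)=O(h\norm{\nu[s-h,s)})=o(h)$. Dividing by $h$ and letting $h\downarrow0$, we get
\[
U(c)-U(C(s))\leq\ip{q(s)}{N(c-C(s))}.
\]
So $C(s)$ attains the supremum defining $H(q(s))$. Thus $N^Tq\in\R^n_{++}$ and $C=\widehat c(q)$ almost everywhere. The inequality in \ref{p:adj} extends the positivity to all times, which proves \ref{p:max}.\qed

\section{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}

We construct a smooth approximate solution of the optimality conditions, and then show by an energy estimate that the optimal path follows it. All times below are small. Put
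\[
\omega(t)\coloneqq t^{1/\gamma-1},\qquad\text{so that}\qquad\omega^\gamma=t^{1-\gamma},\qquad t^{d_*-1}=t^{d-1}\omega^{d-2}.
\]
In estimates at scale $T$, the symbol $\omega$ stands for $\omega(T)$.

Let $\pi=\de^{-\rho t}q$ and $\nu=\de^{-\rho t}\mu$. By Lemma~\ref{lem:time}, $\nu$ is a locally bounded function. With indices modulo $d+1$,
\[
K_l'=K_{l-1}-C_l,\quad\pi_l'=-\pi_{l+1}-\nu_l,\quad C_l=(\de^{\rho t}\pi_l)^{-1/\gamma},\quad\nu_l\geq0,\quad\nu_lK_l=0.
\]
In particular, each $\pi_l$ is decreasing. By \eqref{eq:heat} and Proposition~\ref{prop:barrier},
\begin{equation}\label{eq:apriori}
K_l\lesssim t^l,\qquad\pi_l\lesssim t^{2-\gamma-l},\qquad2\leq l\leq d.
\end{equation}
We have $K_0\gtrsim1$ and, by Lemma~\ref{lem:level1}, $K_1\gtrsim t$. Hence $\nu_0=\nu_1=0$. Since $\pi_2$ is integrable, $\pi_0$ and $\pi_1$ have finite positive limits at $0$. It follows that $K_1'=y+O(t^{1-\gamma})$, where $y\coloneqq1-\pi_1(0)^{-1/\gamma}$. The bound $K_1\gtrsim t$ gives $y>0$.

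\medskip\noindent\emph{Step 1. An approximate solution.}
Let $S^\alpha$ be the class of smooth germs $f$ at $0+$ with $f^{(j)}=O(t^{\alpha-j})$ for all $j\geq0$. Let $\mathcal Z=(yt)^{-\gamma}(1+S^{1-\gamma})$. Given $z\in\mathcal Z$, define
\begin{gather*}
\wt\pi_l=(-1)^lz^{(l-2)}\ \ (2\leq l\leq d),\qquad\wt\pi_1=\pi_1(0)-\int_0^tz,\qquad\wt\pi_0=\pi_0(0)-\int_0^t\wt\pi_1,\\
\wt C_l=(\de^{\rho t}\wt\pi_l)^{-1/\gamma}\ \ (0\leq l\leq d),\qquad\wt K_0=1-\int_0^t\wt C_0,\qquad\wt K_1=\int_0^t(\wt K_0-\wt C_1),\\
\wt K_d=0,\qquad\wt K_{l-1}=\wt C_l+\wt K_l'\ \ (l=d,\dots,3).
\end{gather*}
For $2\leq l\leq d$, direct computation gives
\begin{equation}\label{eq:sizes}
\wt\pi_l\asymp-t\,\wt\pi_l'\asymp t^{2-\gamma-l},\qquad\wt C_l\asymp t^{l-1}\omega^{l-2},\qquad\wt K_l\asymp t^l\omega^{l-1}\ \ (l<d).
\end{equation}
We now choose $z$ so that the residual $r\coloneqq\wt K_1-\wt C_2-\wt K_2'$ is small.

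We have $\wt K_1\in yt+S^{2-\gamma}$ and $\wt K_2'\in S^{1/\gamma}\subset S^{2-\gamma}$. So $\Theta(z)\coloneqq\de^{-\rho t}(\wt K_1-\wt K_2')^{-\gamma}$ belongs to $\mathcal Z$. Suppose that two elements of $\mathcal Z$ differ by an element of $S^{\sigma-\gamma}$, with $\sigma>0$. Then the corresponding functions $\wt K_1$ differ by an element of $S^{2-\gamma+\sigma}$, and the functions $\wt K_2'$ by an element of $S^{1/\gamma+\sigma}$. Thus $\Theta$ raises $\sigma$ by $1-\gamma$.

The iterates $z_j=\Theta^j((yt)^{-\gamma})$ therefore satisfy $z_{j+1}-z_j\in S^{(j+1)(1-\gamma)-\gamma}$. The residual of $z_j$ is
\[
(\de^{\rho t}z_{j+1})^{-1/\gamma}-(\de^{\rho t}z_j)^{-1/\gamma}=O\bigl(t\,\omega^{(j+1)\gamma}\bigr).
\]
We fix $z=z_j$ with $j$ so large that $r=O(t\omega^d)$.

\medskip\noindent\emph{Step 2. The energy inequality.}
Write $\Delta\pi=\pi-\wt\pi$, and define $\Delta K$ and $\Delta C$ in the same way. Let $E\coloneqq\sum_{l=2}^d\Delta\pi_l\,\Delta K_l$. The transport terms telescope, and
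\[
E'=\Delta\pi_2(\Delta K_1+r)-\sum_{l=2}^d\Delta\pi_l\,\Delta C_l+\sum_{l=2}^{d-1}\nu_l\wt K_l+(-\wt\pi_d'-\pi_0)K_d.
\]
Here $-\Delta\pi_l\Delta C_l\geq0$, $\nu_l\wt K_l\geq0$ and $-\wt\pi_d'-\pi_0\asymp t^{1-\gamma-d}$. By \eqref{eq:apriori} and \eqref{eq:sizes}, $E=O(t^{2-\gamma})$. Hence
\begin{equation}\label{eq:energy}
\begin{aligned}
\mathcal G(T)&\coloneqq\int_0^T\Bigl(\sum_{l=2}^d|\Delta\pi_l\,\Delta C_l|+t^{1-\gamma-d}K_d\Bigr)\dd t\\
&\lesssim\frac1T\int_T^{2T}E^+\dd t+\int_0^{2T}|\Delta\pi_2|\,|\Delta K_1+r|\dd t.
\end{aligned}
\end{equation}
Say that $P(s)$ holds if $\mathcal G(T)\lesssim T^{2-\gamma}\omega^s$. By \eqref{eq:energy}, $P(0)$ holds. Let $s_*$ be the supremum of the $s$ for which $P(s)$ holds. We claim that $s_*>d-2$.

Suppose not, and let $m\in\{2,\dots,d\}$ satisfy $m-3<s_*\leq m-2$. If $m=2$, take $s=s_*=0$. If $m\geq3$, take any $s$ with $(m-3+s_*)/2\leq s<s_*$. In both cases $P(s)$ holds. Below, $\kappa$ denotes positive numbers that depend only on $\gamma$, $d$ and $s_*$. We call a quantity \emph{negligible} if it is $\lesssim T^{2-\gamma}\omega^{s+\kappa}$.

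We shall prove that the right side of \eqref{eq:energy} is negligible. This gives $P(s+\kappa)$, which contradicts the definition of $s_*$ when $s$ is close to $s_*$.

\medskip\noindent\emph{Step 3. Consequences of $P(s)$.}
We first show that
\begin{equation}\label{eq:deep}
C_l\lesssim t^{l-1}\omega^s,\qquad K_l\lesssim t^l\omega^s,\qquad\int_0^tK_{l-1}\lesssim t^l\omega^s,\qquad m\leq l\leq d.
\end{equation}
Where $C_l\geq2\wt C_l$, we have $|\Delta\pi_l\Delta C_l|\gtrsim\wt\pi_lC_l$. By \eqref{eq:mono} and \eqref{eq:sizes}, therefore,
\begin{equation}\label{eq:CfromG}
TC_l(T)\lesssim\int_T^{2T}C_l\lesssim T^l\omega^{l-2}+T^{l-2+\gamma}\mathcal G(2T),\qquad2\leq l\leq d.
\end{equation}
Since $l-2\geq s$ for $l\geq m$, this gives the first bound in \eqref{eq:deep}. The other two follow by downward induction on $l$. One starts from $\int_T^{2T}K_d\lesssim T^{d+1}\omega^s$, which is part of $P(s)$, and uses
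\[
K_l(T)\leq\frac1T\int_T^{2T}K_l+\int_T^{2T}C_l,\qquad\int_0^TK_{l-1}=K_l(T)+\int_0^TC_l.
\]

Next we show that
\begin{equation}\label{eq:shallow}
\frac{|\Delta\pi_l|}{\wt\pi_l}\lesssim\omega^\kappa,\qquad\frac1T\int_T^{2T}\Bigl(\frac{|\Delta\pi_l|}{\wt\pi_l}+\frac{|\Delta C_l|}{\wt C_l}\Bigr)^2\lesssim\omega^{s-l+2},\qquad2\leq l<m.
\end{equation}
With $\xi=\pi_l/\wt\pi_l$, we have $|\Delta\pi_l\Delta C_l|\gtrsim t^{1-\gamma}\omega^{l-2}\min\{1,(\xi-1)^2\}$. Put $\eta=\min\{|\xi(T)-1|,1/2\}$. Since $\pi_l$ is monotone and $|\wt\pi_l'|\lesssim\wt\pi_l/t$, we have $|\xi-1|\geq\eta/2$ on an interval of length $\asymp\eta T$ with endpoint $T$. So $P(s)$ gives $\eta^3\lesssim\omega^{s-l+2}$, which is the first bound. Now that $\xi$ is close to $1$, the second bound follows directly from $P(s)$.

\medskip\noindent\emph{Step 4. The last term of \eqref{eq:energy}.}
We have $\int_0^t|\Delta\pi_2|\lesssim t^{1-\gamma}\omega^{s/2}$. For $m=2$ this follows from \eqref{eq:apriori}. For $m\geq3$ it follows from \eqref{eq:shallow}, by summing over dyadic intervals. The exact and the approximate solution have the same initial values at nodes $0$ and $1$. Hence $|\Delta C_0|+|\Delta C_1|\lesssim t^{1-\gamma}\omega^{s/2}$. Using $\Delta K_0'=K_d-\Delta C_0$, $\Delta K_1'=\Delta K_0-\Delta C_1$ and \eqref{eq:deep}, we get
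\begin{equation}\label{eq:force}
|\Delta K_1+r|\lesssim t\,\omega^{s/2+\gamma}.
\end{equation}
So the last term of \eqref{eq:energy} is negligible.

\medskip\noindent\emph{Step 5. The terms of $E$ with $l>m$.}
For every $l\geq m$,
\[
\Delta\pi_l\,\Delta K_l\leq(\Delta\pi_l)^+K_l+\wt\pi_l\wt K_l,\qquad\wt\pi_l\wt K_l\lesssim t^{2-\gamma}\omega^{s+1}.
\]
It thus suffices to bound $(\Delta\pi_l)^+K_l$. If $m<d$, we show that $v\coloneqq\sum_{l>m}\pi_lK_l$ is negligible. For $l>m$ we have $l-2\geq s+1$, so \eqref{eq:deep} gives
\begin{equation}\label{eq:spend}
\pi_lC_l\leq C_l^{1-\gamma}\lesssim t^{1-\gamma}\omega^{\gamma(l-2)+(1-\gamma)s}\leq t^{1-\gamma}\omega^{s+\gamma}.
\end{equation}

Let $T'=T^{1-\eta}$, with $\eta>0$ small. For $l>m$, solve $\psi_l'=-\psi_{l+1}-\nu_l$ on $[T,T']$ with $\psi_l(T')=0$, where $\psi_{d+1}\coloneqq0$. Downward induction and \eqref{eq:apriori} give $\psi_l\geq0$ and $0\leq\pi_l-\psi_l\lesssim(T')^{2-\gamma-l}$. Moreover,
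\[
\Bigl(\sum_{l>m}\psi_lK_l\Bigr)'=\psi_{m+1}K_m-\sum_{l>m}\psi_lC_l\geq-\sum_{l>m}\pi_lC_l.
\]
Integrating over $[T,T']$ and using \eqref{eq:spend} and \eqref{eq:deep}, we obtain
\[
v(T)\lesssim\bigl(T^{2-\gamma}\omega^{s+\gamma}\bigr)^{1-\eta}+T^\eta\,T^{2-\gamma}\omega^s.
\]
This is negligible if $\eta$ is small in terms of $\gamma$ and $d$.

\medskip\noindent\emph{Step 6. The term with $l=m$.}
Suppose first that $m\geq3$. We use the monotone density argument of Tauberian theory. For $0<h\leq t/2$, the monotonicity of $\pi_m$ and \eqref{eq:shallow} give
\[
h\pi_m(t)\leq\pi_{m-1}(t-h)-\pi_{m-1}(t)\leq h\,\wt\pi_m(t)\bigl(1+O(h/t+\omega^\kappa t/h)\bigr).
\]
The choice $h=t\omega^{\kappa/2}$ yields $(\Delta\pi_m)^+\lesssim\omega^{\kappa/2}\wt\pi_m$. By \eqref{eq:deep}, $(\Delta\pi_m)^+K_m$ is negligible.

Suppose now that $m=2$, so that $s=0$. We have $v'=\pi_3K_2-\pi_0K_d-\sum_{l>2}\pi_lC_l$. By Step~5, $\int_0^T\pi_3K_2$ is negligible. The function $\chi=\de^{-\rho t}K_1^{-\gamma}$ is decreasing and equals $\wt\pi_2(1+O(\omega^\gamma))$. Put $\psi=(\pi_2-\chi-\pi_2(T'))^+$, where again $T'=T^{1-\eta}$.

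Where $\psi>0$ we have $C_2<K_1$, and so $K_2'>0$. Therefore $(\psi K_2)'\geq-\pi_3K_2$ almost everywhere. Since $\psi(T')=0$,
\[
(\Delta\pi_2(T))^+K_2(T)\lesssim\int_0^{T'}\pi_3K_2+\bigl((T')^{-\gamma}+T^{-\gamma}\omega^\gamma\bigr)T^2.
\]
This is negligible for a sufficiently small $\eta$.

\medskip\noindent\emph{Step 7. The terms with $2\leq l<m$.}
Here $m\geq3$. Let $\norm\cdot_T$ be the norm of $\mathrm L^2([T,2T],\mathrm dt/T)$. With $\omega=\omega(T)$, set
\[
Y_l=\frac{\Delta K_l}{T^l\omega^{(l-2)/2}},\qquad X_2=\frac{\Delta C_2-\Delta K_1-r}{T},\qquad X_l=\frac{\Delta C_l}{T^{l-1}\omega^{(l-2)/2}}\ \ (l\geq3).
\]
By \eqref{eq:shallow} and \eqref{eq:force}, $\norm{X_l}_T^2\lesssim\omega^s$. With $h=T\omega^{1/2}$ and the convention $Y_1=0$,
\begin{equation}\label{eq:fast}
hY_l'=Y_{l-1}-\omega^{1/2}X_l,\qquad2\leq l<m.
\end{equation}

We first estimate $Y_{m-1}$. By \eqref{eq:deep} and \eqref{eq:sizes}, $\int_T^{3T}(K_{m-1}+\wt K_{m-1})\lesssim T^m\omega^s$. By \eqref{eq:shallow}, $-K_{m-1}'\leq C_{m-1}\lesssim T^{m-2}\omega^{m-3}$ on $[T,3T]$. Compare $K_{m-1}(t)$ with its mean over the interval of length $T\omega^{(s-m+3)/2}$ that starts at $t$. This gives $K_{m-1}\lesssim T^{m-1}\omega^{(s+m-3)/2}$ on $[T,2T]$, and $\wt K_{m-1}$ obeys the same bound. Multiplying the $\mathrm L^1$ and $\mathrm L^\infty$ bounds, we obtain
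\[
\norm{Y_{m-1}}_T^2\lesssim\omega^{s+(s-m+3)/2}.
\]

If $X=0$ in \eqref{eq:fast}, then $Y_{m-1}$ is a polynomial in $t/h$ of degree at most $m-3$, and the other $Y_l$ are its derivatives in that variable. All norms on such polynomials are equivalent. By variation of constants, on any interval $I$ of length between $h$ and $2h$ we therefore have
\[
\int_I\sum_lY_l^2\lesssim\int_I\Bigl(Y_{m-1}^2+\omega\sum_lX_l^2\Bigr).
\]
Summing over a partition of $[T,2T]$ gives $\norm{Y_l}_T^2\lesssim\omega^{s+\kappa}$. By \eqref{eq:shallow} and the Cauchy-Schwarz inequality,
\[
\frac1T\int_T^{2T}|\Delta\pi_l\,\Delta K_l|\lesssim T^{2-\gamma-l}\omega^{(s-l+2)/2}\cdot T^l\omega^{(l-2)/2}\norm{Y_l}_T\lesssim T^{2-\gamma}\omega^{s+\kappa/2}.
\]

Steps 4--7 show that the right side of \eqref{eq:energy} is negligible, so the claim $s_*>d-2$ is proved. In particular $P(d-2)$ holds. Inequality \eqref{eq:CfromG} was derived without any assumption on $s_*$. With $l=d$ it gives $C_d(T)\lesssim T^{d-1}\omega^{d-2}=T^{d_*-1}$.\qed

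\end{document}
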